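# Approximate Max-Flow Min-Multicut Theorems for Bases of Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Vazirani, and Yannakakis proved that the minimum multicut in a tree is at most twice the maximum integral multicommodity flow. We determine how far this theorem extends when the tree is replaced by a basis of a matroid and its paths by fundamental circuits. In a minor-closed class of matroids, multicut and integral flow are within a constant factor if and only if the class omits one of the set systems arising in their grid example. For classes representable over a fixed finite field, this means that some cographic matroid is omitted. For multicut and fractional flow there is a dichotomy: either a minor-closed class contains every instance of set cover, or the gap is bounded. In particular, weighted set cover has constant integrality gap on matrices that can be signed to be totally unimodular. The proofs rest on a structural condition, which we show characterizes bounded weighted integrality gap in every class of 0/1 matrices closed under submatrices. For each fixed class the upper bounds come with randomized polynomial-time algorithms. The constants depend on the class and are large.

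**Key Words.** Integral multicommodity flow, Multicut, Matroid minor, Set cover, Integrality gap.

## 1. Introduction

Let $M$ be a matroid and $T$ a basis of $M$, with a positive integer capacity $c_v$ on each $v\in T$. Every element $e\notin T$ is a *commodity*, and its *route* is the part of its fundamental circuit that lies in $T$. We assume that no commodity is a loop. A *flow* assigns nonnegative amounts to the routes without exceeding any capacity, and its value is the total amount. A *multicut* is a set $D\subseteq T$ that meets every route; equivalently, $T-D$ spans no commodity. We call $(M,T,c)$ a *basis instance*. These are the matroid multiflows of Seymour [24] in the case where the supply elements form a basis.

The instance is described by $c$ and its *fundamental matrix* $A(M,T)$. This 0/1 matrix has a column for each element of $T$, and its rows are the incidence vectors of the routes.

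If $M$ is graphic, the routes are paths in a forest. Here Garg, Vazirani, and Yannakakis [12] proved that the minimum multicut is at most twice the maximum integral flow. When commodities carry profits, the gap between fractional and integral flow is at most 4 by Chekuri, Mydlarz, and Shepherd [5], and at most $11/4$ by Harb [16]. If $M$ is cographic, minimum multicut is the tree augmentation problem, whose linear program has gap at most 2 [27].

The authors of [12] observed that their theorem approximates set cover on those set systems whose binary matroid is graphic. They asked whether it extends beyond trees, and how it relates to primal–dual algorithms for covering cuts. Extensions to supply graphs of bounded treewidth are known [10], [11]. We keep the supply independent and vary the matroid instead.

An obstruction already appears in [12], in a grid with $h$ paths of which every two share a private edge. Let $N_h$ be the matrix with $h$ rows and, for each pair of rows, one column with ones in exactly that pair. With unit capacities its maximum flow is $h/2$ and its maximum integral flow is 1. Our first theorem says that there is no other obstruction.

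**THEOREM 1.1 (Integral Flow and Multicut).** *For a minor-closed class $\mathcal M$ of matroids the following are equivalent.*

(a) *For some constant $C$, every basis instance in $\mathcal M$ satisfies*
$$\text{minimum multicut}\le C\cdot\text{maximum integral flow}.$$

(b) *For some constant $C$, every basis instance in $\mathcal M$ satisfies*
$$\text{maximum flow}\le C\cdot\text{maximum integral flow}.$$

(c) *For some $h$, no member of $\mathcal M$ has $N_h$ as a fundamental matrix.*

*If the members of $\mathcal M$ are representable over a fixed finite field, then* (c) *holds if and only if $\mathcal M$ omits some cographic matroid.*

Against fractional flow, the multicut is well behaved in every class that does not encode all of set cover.

**THEOREM 1.2 (Multicut Dichotomy).** *For a minor-closed class $\mathcal M$ of matroids exactly one of the following holds.*

(a) *Every 0/1 matrix is a fundamental matrix of a member of $\mathcal M$.*

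(b) *For some constant $C$, every basis instance in $\mathcal M$ has a multicut of capacity at most $C$ times the maximum flow.*

*In case* (b) *a randomized algorithm, polynomial for fixed $\mathcal M$, attains such a bound in expectation.*

In case (a), multicut on a given fundamental matrix is the general set cover problem, which is NP-hard to approximate within any constant [8]. Case (b) holds for every proper minor-closed class of binary matroids. We are not aware of an earlier constant bound even for regular matroids.

The standard general tool for weighted set cover is quasi-uniform sampling, due to Varadarajan [26] and Chan, Grant, Könemann, and Sharpe [4]. It gives a constant gap when every $n$ columns support only $n\,j^{O(1)}$ distinct rows with $j$ ones. This hypothesis fails already for trees, since a star with $n$ edges has $\binom n2$ paths of length two. In particular problems it can be restored by decomposing the sets [3]. We identify the exact condition.

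An *arc cover* of a 0/1 matrix $B$ is a loopless digraph on its columns such that every row has ones at both ends of some arc. Let $\lambda(B)$ be the least possible maximum out-degree of an arc cover. A class of matrices has *sparse arc covers* if, for some $k\ge2$ and $\Delta$, every member $B$ with exactly $k$ ones per row has $\lambda(B)\le\Delta$. For paths in a rooted tree we can take $k=3$ and $\Delta=1$, by letting each edge point to its parent edge.

**THEOREM 1.3.** *Let $\mathcal A$ be a class of 0/1 matrices closed under submatrices. Weighted set cover has bounded integrality gap on $\mathcal A$ if and only if $\mathcal A$ has sparse arc covers.*

The main structural step (Section 3) shows that a minor-closed class which omits even one matrix has sparse arc covers. It uses repeated breadth-first layering, as in the theory of $\chi$-boundedness [7], [23]. Campbell, Davies, and Hickingbotham [2] derived a related sparsity theorem for binary matroids from the announced structure theorem of Geelen, Gerards, and Whittle [13]. Our argument needs neither that theorem nor representability.

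Section 4 extends quasi-uniform sampling to sparse arc covers. Section 5 rounds flows, adapting the conflict-counting method of Ene, Har-Peled, and Raichel [9]. Section 6 proves the necessity in Theorem 1.3. The closest result there is the lower bound of Hoshen and Samotij [17] on $\varepsilon$-nets for almost regular linear hypergraphs; we must allow arbitrary degrees and only approximate linearity. Section 7 treats representable classes.

## 2. Preliminaries

Matrices are 0/1 unless stated otherwise, and are considered up to permutations of rows and of columns. We identify a row with the set of columns in which it has a one. For a matrix with no zero row, maximum flow and fractional multicut are the dual linear programs
$$\max\Big\{\sum_R y_R:\ \sum_{R\ni v}y_R\le c_v,\ y\ge0\Big\}=\min\Big\{\sum_v c_vx_v:\ \sum_{v\in R}x_v\ge1,\ x\ge0\Big\}.$$
A *cover* is a set of columns that meets every row. The *integrality gap* of weighted set cover is the least capacity of a cover divided by the value above.

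We also view a matrix as a bipartite graph between its rows and columns, so that submatrices are induced subgraphs. Suppose a vertex has degree two and its two neighbors have no other common neighbor. To *fold* the vertex is to delete it and identify those neighbors. A class of matrices is *fold-closed* if it is closed under submatrices and folds.

**PROPOSITION 2.1.** *The fundamental matrices of a minor-closed class of matroids form a fold-closed class.*

PROOF. We use standard facts from [20]. Deleting a row deletes a commodity, and deleting a column contracts an element of $T$. The transpose of $A(M,T)$ is the fundamental matrix of the dual matroid with respect to the complementary basis. It therefore suffices to treat the fold of a row.

Let $e$ have fundamental circuit $C_e=\{e,u,v\}$, with no other route containing both $u$ and $v$. Then $T'=T-v+e$ is a basis. Consider another commodity $f$, with fundamental circuit $C_f$. If $v\notin C_f$, then $C_f$ is also its fundamental circuit for $T'$.

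Otherwise $C_f\cap C_e=\{v\}$. By strong circuit elimination, each element of $(C_f\cup C_e)-v$ lies in a circuit contained in this set. The set lies in $T'+f$, which contains only one circuit, so it is that circuit. Hence $A(M/e\setminus v,\,T-v)$ is the folded matrix. □

**LEMMA 2.2.** *Let $B$ have at most $k$ ones per row. Suppose a random submatrix $B'$ always has $\lambda(B')\le\Delta$ and includes each row of $B$ with probability at least $\rho>0$. Then $\lambda(B)\le k^2\Delta/\rho$.*

PROOF. Fix an arc cover of out-degree at most $\Delta$ for each outcome, and keep the arcs that occur with probability at least $\rho/k^2$. At most $k^2\Delta/\rho$ of these leave any column. A row has fewer than $k^2$ ordered pairs and contains an arc with probability at least $\rho$. It therefore contains a kept arc. □

## 3. Finding Sparse Arc Covers

**THEOREM 3.1.** *A fold-closed class that omits some matrix has sparse arc covers.*

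Starting from a matrix with very large $\lambda$, we split off many connected subgraphs, each attached to all the remaining columns. We then extract a tree from each, and fold the trees into the rows or columns of the omitted matrix.

### 3.1. Connectors

Let $B'$ be a submatrix of $B$. A *connector* for $B'$ in $B$ consists of:

- a connected induced subgraph $K$ of $B$, disjoint from $B'$ and with no edge to $B'$;
- for each column $u$ of $B'$, a row $P(u)$ of $B$, outside $K$ and $B'$, that has a neighbor in $K$ and whose only neighbor in $B'$ is $u$.

**LEMMA 3.2.** *Let $j\ge2$ and $\ell\ge0$. Suppose the rows of $B$ have between $2j$ and $k$ ones, and $\lambda(B)>k+k^22^{k^2}\ell$. Then some submatrix $B'$, whose rows have between $j$ and $k$ ones, satisfies $\lambda(B')>\ell$ and has a connector in $B$.*

PROOF. Since $\lambda$ is the maximum over components, assume $B$ is connected. Fix a column $r$ and let $L_i$ be the set of columns at distance $2i$ from $r$. Every row lies in two consecutive layers. For $u\in L_i$ with $i\ge1$, choose a row $P(u)$ containing $u$ and some column $\pi(u)\in L_{i-1}$.

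Draw arcs from each such $u$ to the other columns of $P(u)$, and call a row *free* if it contains none of these arcs. Thus
$$R\cap P(u)=\{u\}\qquad\text{for every free row $R$ and every } u\in R-r.\tag{1}$$
Assign each free row to a layer that holds at least half of its ones. This layer is not $L_0$, because $j\ge2$. Let $B_i$ have the columns $L_i$ and the rows assigned to $L_i$. The layers are disjoint, so $\lambda(B)\le k+\max_i\lambda(B_i)$. Fix $i$ with $\lambda(B_i)>k^22^{k^2}\ell$.

Mark each column of $L_{i-1}\cup L_i$ independently with probability $\frac12$.

- A column $u\in L_i$ is *good* if $u$ and $\pi(u)$ are marked and no other column of $P(u)\cap L_i$ is marked.
- A row $R$ assigned to $L_i$ is *good* if all of $R\cap L_i$ is good and no column of $R\cap L_{i-1}$ is marked.

By (1), the requirements for $R$ to be good are consistent. They involve at most $k^2$ columns, so they hold with probability at least $2^{-k^2}$. Let $B'$ consist of the good rows and good columns. Its rows have at least $j$ ones, and by Lemma 2.2 some outcome has $\lambda(B')>\ell$. Fix such an outcome.

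Let $K$ consist of the columns of $L_0,\dots,L_{i-2}$, the marked columns of $L_{i-1}$, and the rows $P(w)$ for all these columns $w\ne r$. Following $\pi$ shows that $K$ is connected. Its rows do not meet $L_i$, and good rows meet none of its columns. For a good column $u$, the row $P(u)$ contains $\pi(u)\in K$ and no good column other than $u$. In particular, $P(u)$ belongs to neither $K$ nor $B'$. □

### 3.2. Induced Trees

The next lemma is a bipartite case of results in [1] and [7]. We include a proof.

**LEMMA 3.3.** *For each $n\ge2$ there is an $f(n)$ with the following property. If $S$ is a set of at least $f(n)$ vertices of degree one in a connected bipartite graph $G$, then $G$ has an induced tree whose leaves are $n$ vertices of $S$ and whose vertices of degree at least three all lie on one side.*

PROOF. It suffices to find an induced tree containing $m$ vertices of $S$, for $m$ large in terms of $n$. The subtree spanning those vertices then has either a vertex of degree at least $n$ or a path through $2n$ branch vertices. In the first case keep a subdivided star. In the second, choose $n$ of the branch vertices on the same side, and keep the path between them and one leg from each.

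Replace $G$ by a minimal connected induced subgraph containing $S$. For every vertex $x$, each component of $G-x$ meets $S$. For a block $Q$ and $x\in Q$, let $G(Q,x)$ be the component of $G-E(Q)$ containing $x$. It too meets $S$, since otherwise it could be deleted.

The same reasoning shows that a minimal connected induced subgraph containing three given vertices has blocks of at most three vertices. In a bipartite graph it is therefore a tree.

If $S$ is large enough, the block–cutvertex tree of $G$ has so many leaves that one of the following cases occurs.

1. *A cutvertex $x$ lies in at least $m$ blocks.* Take shortest paths from $x$ to $S$ in $m$ components of $G-x$.

2. *A block $Q$ has at least $m^m$ vertices.* Then $Q$ contains an induced star or path on $m$ vertices. Extend each of its vertices $x$ by a shortest path to $S$ in $G(Q,x)$.

3. *A path of the block–cutvertex tree has $m$ interior nodes of degree at least three.* In each block $Q$ on this path, take an induced tree containing its neighbors on the path. If $Q$ is one of the $m$ nodes, let the tree also contain a third cutvertex $x$, and add a shortest path from $x$ to $S$ in $G(Q,x)$. If a cutvertex $x$ is one of the $m$ nodes, add a shortest path from $x$ to $S$ in a component of $G-x$ that the path does not enter.

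In each case the chosen vertices induce a connected graph that has no cycle in any block and contains at least $m$ vertices of $S$. □

### 3.3. Proof of Theorem 3.1

Let $H$ be an omitted matrix. After adding rows and columns of ones, we may assume that $H$ is $h\times h$ with at least two ones in every row and column. Put $k=(h+1)2^{h^2}$. Suppose the class has members $B_0$ with exactly $k$ ones per row and arbitrarily large $\lambda(B_0)$.

Applying Lemma 3.2 repeatedly gives $B_0\supseteq B_1\supseteq\dots\supseteq B_{h^2}=F$, where $B_i$ has a connector $(K_i,P_i)$ in $B_{i-1}$. The rows of $F$ have between $h+1$ and $k$ ones, and $\lambda(F)$ is as large as we wish.

A *flower* is a set of $h$ rows of $F$, its *petals*, any two of which intersect within $F$ in the same single column, its *center*.

**CLAIM 3.4.** *If $\lambda(F)>(N+1)hk$, then $F$ has $N$ flowers on disjoint sets of columns.*

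PROOF. Otherwise let $X$ be the set of columns of a maximal disjoint family of flowers, so that $|X|\le Nhk$. Let every column point to all other columns in $X$. This covers the rows that meet $X$.

For each column $z$, take a maximal family of rows that contain $z$, avoid $X$, and pairwise meet only in $z$. It has fewer than $h$ members. Let $z$ point to their other columns. By maximality this covers every row through $z$ that avoids $X$. Hence $\lambda(F)\le(N+1)hk$. □

Take $N$ disjoint flowers, with $N$ large. Flower $a$ has center $z_a$ and petals $R_{a,1},\dots,R_{a,h}$. In each petal $R_{a,p}$ choose $h$ columns $u_{a,p,1},\dots,u_{a,p,h}$ of $F$ other than $z_a$, and call them *terminals*.

Give each position $(p,q)$ its own connector $(K_i,P_i)$. The subgraph induced by $K_i$, the terminals $u_{a,p,q}$, and their rows $P_i(u_{a,p,q})$ is connected, and the terminals have degree one in it. Apply Lemma 3.3 to the positions in turn, each time discarding the flowers that are not used. For $N$ large enough, $h$ flowers survive; number them $1,\dots,h$.

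After pruning, each position has an induced tree $T_{p,q}$ whose leaves are $u_{1,p,q},\dots,u_{h,p,q}$. It is of *column type*, meaning that all its rows have degree two, or of *row type*, meaning that all its nonleaf columns have degree two.

By the definition of a connector, these trees are disjoint and pairwise nonadjacent. Indeed, all later connectors and all of $F$ lie in $B_i$, the graph $K_i$ has no edge to $B_i$, and $P_i(u)$ is adjacent there only to $u$. For the same reason, the only edges from the trees to centers or petals join a terminal to its own petal. There are two cases.

*Case 1: for some $p$, all of $T_{p,1},\dots,T_{p,h}$ are of column type.* Prune $T_{p,q}$ to the subtree spanning the terminals $u_{a,p,q}$ with $H_{aq}=1$. Keep only these subtrees and the rows $R_{1,p},\dots,R_{h,p}$. Each $R_{a,p}$ has at most one neighbor in each subtree, so the rows of the subtrees can be folded one after another. The $q$th subtree becomes a single column, adjacent to $R_{a,p}$ exactly when $H_{aq}=1$.

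*Case 2: for each $p$, some $T_{p,q(p)}$ is of row type.* Prune it to the subtree spanning the terminals $u_{a,p,q(p)}$ with $H_{pa}=1$, and extend it by the corresponding petals $R_{a,p}$. All its columns now have degree two. Keep only these $h$ trees and the centers $z_1,\dots,z_h$. Each center has at most one neighbor in each tree, so the columns of the trees can be folded one after another. The $p$th tree becomes a single row, adjacent to $z_a$ exactly when $H_{pa}=1$.

In both cases we obtain $H$, a contradiction. □

## 4. Approximating the Minimum Multicut

**THEOREM 4.1.** *Let $\mathcal A$ be closed under submatrices and have sparse arc covers. There is a constant $C$ such that, given a member of $\mathcal A$ and a fractional cover $x$, one can sample a cover $D$ with $\Pr[v\in D]\le Cx_v$ for all $v$. The running time is polynomial for fixed $\mathcal A$.*

Let $k$ and $\Delta$ be the parameters of the arc covers. We may assume that $\mathcal A$ is closed under duplicating columns. This raises $\Delta$ by at most one: each duplicated column can point to one of its copies, and the rows containing no duplicated column form a member of the original class.

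The rows of a member of $\mathcal A$ have VC-dimension at most $d=k(2\Delta+1)$. Indeed, if $s\ge k$ columns are shattered, then some digraph of out-degree at most $\Delta$ on them has an arc inside every $k$-subset. Such a digraph is $(2\Delta+1)$-colorable, so $s\le d$.

As in [26] and [4], we repeatedly discard half of the columns and force a few columns into the cover to protect the rows that are split badly. The new point is that each row is a disjoint union of a few pieces, and few pieces are associated with any one column.

**LEMMA 4.2.** *There is a constant $U_0$, depending only on $k$ and $\Delta$, with the following property. Let $B\in\mathcal A$ have at most $U$ ones per row, where $U\ge U_0$, and let $Y$ be a uniformly random set of columns. One can compute from $Y$ a set $F$ of columns such that $\Pr[v\in F]\le U^{-2}$ for every $v$, and every row $R$ disjoint from $F$ satisfies*
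$$\big|\,|R\cap Y|-|R|/2\,\big|\le U^{2/3}.$$

PROOF. Let $B^{(k)}$ be the matrix whose rows are the $k$-subsets of rows of $B$. Choose a set $X$ of columns, each independently with probability $1/U$. The $k$-sets of the form $R\cap X$ make up a common submatrix of $B$ and $B^{(k)}$, and this submatrix has $\lambda\le\Delta$. Each row of $B^{(k)}$ appears in it with probability at least $U^{-k}/e$. By Lemma 2.2, $\lambda(B^{(k)})\le ek^2\Delta U^k$.

An arc cover of $B^{(k)}$ within a factor $k^2$ of the optimum is found by solving the linear relaxation and keeping the arcs of value at least $1/k^2$. Reorienting it along a degeneracy order makes it acyclic and at most doubles the out-degree bound. For large $U$ we thus have an acyclic digraph on the columns, of out-degree at most $U^{k+1}$, in which no row of $B$ contains an independent set of size $k$.

For $v\in R$, let $\Gamma_R(v)$ be the set of columns reachable from $v$ inside $R$, including $v$. A *piece at $v$* is a set $\Gamma_R(v)-Q$, where $R\ni v$ is a row and $Q$ is the set reachable inside $\Gamma_R(v)$ from fewer than $k$ of its members.

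*Each row $R$ is a disjoint union of fewer than $k$ pieces at columns of $R$.* The sources $v_1,\dots,v_s$ of the digraph induced on $R$ are independent, so $s<k$. The sets $\Gamma_R(v_i)$ cover $R$. The set
$$Q_i=\Gamma_R(v_i)\cap\bigcup_{j<i}\Gamma_R(v_j)$$
is closed under following arcs inside $R$. It is therefore the set reachable from its own sources, which are also independent. So the sets $\Gamma_R(v_i)-Q_i$ are the required pieces.

*There are at most $U^b$ pieces at $v$, where $b$ depends only on $k$ and $\Delta$.* A shortest directed path inside $R$ is induced, because the digraph is acyclic. It therefore has fewer than $2k$ vertices. Hence $\Gamma_R(v)$ is determined by the intersection of $R$ with the set of columns reachable from $v$ in fewer than $2k$ steps. That set has at most $U^{2k(k+1)}$ members. By the Sauer–Shelah lemma there are at most $(U^{2k(k+1)}+1)^d$ possible intersections, and for each there are at most $U^k$ choices of $Q$.

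Put $v$ in $F$ if some piece $S$ at $v$ has $\big|\,|S\cap Y|-|S|/2\,\big|>U^{2/3}/k$. Rows disjoint from $F$ then satisfy the stated inequality. By Hoeffding's inequality,
$$\Pr[v\in F]\le2U^b\exp(-2U^{1/3}/k^2),$$
which is at most $U^{-2}$ for large $U$. □

PROOF OF THEOREM 4.1. Take $U_0\ge50^3$. First suppose that all rows have between $L$ and $2L$ ones, and put $L_i=L/2^i$. For $i=0,1,\dots$, as long as $L_i\ge U_0$, do the following:

1. Apply Lemma 4.2 to the current matrix with $U=3L_i$.
2. Add $F$ to the cover and delete the rows it meets.
3. Delete the columns outside $Y$.

At the end, add all remaining columns to the cover.

For a surviving row, the ratio of its current size to $L_i$ changes by at most $5L_i^{-1/3}$ in round $i$. These changes total at most $25U_0^{-1/3}\le\frac12$. So its size stays between $L_i/2$ and $3L_i$. Thus the lemma always applies, and the output is a cover.

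A column reaches round $i$ with probability $L_i/L$. It is therefore chosen with probability at most
$$\frac{U_0}L+\sum_{i:\,L_i\ge U_0}\frac{L_i}L\,(3L_i)^{-2}\le\frac{U_0+1}L .$$

Now consider a general matrix with $n$ columns, and assume $x_v\le1$. Replace column $v$ by $\lfloor2nx_v\rfloor$ copies, so that every row has at least $n$ ones. For each $j\ge0$, apply the procedure above to the rows with between $2^jn$ and $2^{j+1}n$ ones. Put $v$ in $D$ if any of its copies is chosen. Then
$$\Pr[v\in D]\le2nx_v\sum_{j\ge0}\frac{U_0+1}{2^jn}=4(U_0+1)\,x_v.\qquad\square$$

PROOF OF THEOREM 1.2. If (a) fails, then Proposition 2.1 and Theorems 3.1 and 4.1 give (b) and the algorithm. The two cases exclude each other because general set cover has unbounded integrality gap. □

## 5. Approximating the Maximum Integral Flow

**THEOREM 5.1.** *Let $A$ belong to a fold-closed class that omits $N_h$, where $h\ge2$. Given a feasible flow $y$ for positive integer capacities, one can sample in polynomial time a feasible integral flow $f$ with*
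$$\mathbb E f_R\ge \frac{y_R}{O(h\sqrt{\log h})}\qquad\text{for every row }R.$$

Since the guarantee holds row by row, the commodities may carry arbitrary nonnegative profits. For $h\ge3$, the matrix $N_{h-1}$ shows that the factor must be at least $(h-1)/2$.

**LEMMA 5.2.** *There is a $\varphi=O(h\sqrt{\log h})$ such that, for all $j\ge2$, every submatrix of $A$ with $m$ rows has at most $(30\varphi)^{j-1}m$ distinct columns with exactly $j$ ones.*

PROOF. In any submatrix, the columns with exactly two ones define a graph on the rows. This graph has no $K_h$ minor. Otherwise we could keep spanning trees of the branch sets and one edge between each two of them, and fold the columns of the trees to get $N_h$. By the theorem of Kostochka [18] and Thomason [25], the graph has at most $\varphi$ edges per vertex, where $1\le\varphi=O(h\sqrt{\log h})$.

We now use the sampling argument of Clarkson and Shor [6]. In the given submatrix, join two rows if they share a column with exactly $j$ ones. From any set $Z$ of rows, keep each independently with probability $1/j$. A joined pair in $Z$ becomes the support of a column with probability at least $1/(ej^2)$. So $Z$ contains at most $e\varphi j|Z|$ joined pairs.

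The graph of joined pairs is thus $2e\varphi j$-degenerate. Its number of $j$-cliques is at most
$$m\binom{\lfloor2e\varphi j\rfloor}{j-1}\le m\,(4e^2\varphi)^{j-1}\le m\,(30\varphi)^{j-1}.\qquad\square$$

PROOF OF THEOREM 5.1. With probability $\frac12$ output $\lfloor y\rfloor$, and otherwise round the fractional parts. We may therefore assume $0<y_R\le1$ for all $R$.

A *conflict* is a set of $c_v+1$ rows that all contain some column $v$. Fix a set $Z$ of rows, and sample each $R\in Z$ independently with probability $y_R/2$. Let $Q\subseteq Z$ be a conflict of size $j$, witnessed by $v$. We have $1-y_R/2\ge2^{-y_R}$ and $\sum_{R\ni v}y_R\le j-1$. So the sampled rows through $v$ are exactly $Q$ with probability at least $2^{1-2j}\prod_{R\in Q}y_R$. Applying Lemma 5.2 to the sample and taking expectations gives
$$\sum_{\substack{\text{conflicts }Q\subseteq Z\\|Q|=j}}\ \prod_{R\in Q}y_R\le(120\varphi)^{j-1}\sum_{R\in Z}y_R .$$
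Put $q_R=y_R/(960\varphi)$. Since $\sum_{j\ge2}j\,8^{1-j}<\frac13$,
$$\sum_{\text{conflicts }Q\subseteq Z}|Q|\prod_{R\in Q}q_R\le\frac13\sum_{R\in Z}q_R.\tag{2}$$

Now sample the rows independently with probabilities $q_R$. Say that $Z$ *blocks* $R$ if some $v\in R$ lies in at least $c_v$ sampled rows of $Z-R$. By (2), every nonempty $Z$ contains a row that it blocks with probability at most $\frac13$. Blocking can be tested one column at a time, so these probabilities can be estimated by repeated trials. With high probability we find a row that is blocked with probability at most $\frac12$.

Starting with all rows, place such a row last, remove it, and repeat. Then draw a fresh sample, and send one unit along each sampled row that is not blocked by its predecessors. No conflict is routed in full, so the flow is feasible. When the estimates succeed, $R$ is routed with probability at least $q_R/2$. □

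PROOF OF THE EQUIVALENCES IN THEOREM 1.1. The maximum flow is at most the minimum multicut, so (a) implies (b). The matrices $N_h$ with unit capacities show that (b) implies (c). Under (c), Theorem 1.2 bounds the minimum multicut by a constant times the maximum flow. Theorem 5.1 bounds the maximum flow by a constant times the maximum integral flow. This gives (a). □

## 6. Integrality Gap without Sparse Arc Covers

Theorem 4.1 is one direction of Theorem 1.3. For the other, suppose that $\mathcal A$ has integrality gap at most $C$, where $C\ge1$, but does not have sparse arc covers. We derive a contradiction.

For a probability distribution $\mu$ on rows, let $\mu(v)$ be the probability that a row contains $v$, and $\mu(u,v)$ the probability that it contains both $u$ and $v$.

**LEMMA 6.1.** *For every $t\ge2$, some member of $\mathcal A$ with exactly $t$ ones per row carries a rational distribution $\mu$ with $\mu(v)>0$ and $\mu(u,v)\le\mu(v)/t$ for all $u\ne v$.*

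PROOF. Take a member with $t$ ones per row and $\lambda>t^3$. There is no vector $z\ge0$, indexed by ordered pairs of distinct columns, with $\sum_u z_{vu}\le t$ for every $v$ and total weight at least 1 inside every row. Otherwise the pairs of weight at least $1/t^2$ would be an arc cover of out-degree at most $t^3$.

By Farkas' lemma there are rational $y,w\ge0$ with $y(u,v)\le w_v$ for all $u\ne v$ and $\sum_Ry_R>t\sum_vw_v$. While some column has $0<y(v)\le tw_v$, set $y_R=0$ on the rows through it. The total loss is at most $t\sum_vw_v$, so $y$ remains nonzero. Delete the rows and columns of $y$-weight zero and normalize. □

Put $L=16C$, and fix a constant $\kappa$ with $e^{-\kappa/8}<4^{-L}/2$. Take the matrix of Lemma 6.1. Below, $o(1)$ refers to $t\to\infty$.

Let $Y$ contain each column independently with probability $p=\kappa/t$. Give column $v$ the cost $\mu(v)$, and let $D=D(Y)\subseteq Y$ be a cheapest cover of the rows that have at least $\kappa/2$ ones in $Y$. The value $2/\kappa$ on each column of $Y$ is a fractional cover of these rows, and $\sum_v\mu(v)=t$. Hence
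$$\sum_v\mu(v)\Pr[v\in D]\le2C.\tag{3}$$
By Chernoff's bound, every row misses $D$ with probability at most $e^{-\kappa/8}$. We show that a row drawn from $\mu$ misses it more often.

Number the columns $1,2,\dots$ in order of nonincreasing $\mu(v)$. Let $Y_v$ and $D_v$ be the indicators of $v\in Y$ and $v\in D$. Let $\mathcal F_v$ be the history $(Y_u,D_u)_{u<v}$, and define
$$g_v=\Pr[v\in D\mid\mathcal F_v],\qquad Z_v=\begin{cases}g_v/L&\text{if }g_v\le\frac12,\\1&\text{otherwise,}\end{cases}\qquad z_v=\mathbb EZ_v .$$

**CLAIM 6.2.** *For large $t$, $\sum_v\mu(v)z_v\le\frac14$.*

PROOF. Since $D\subseteq Y$, the conditional entropy of $D_v$ given $Y_v$ is at most $p\ln2$. The entropy of $(Y_v,D_v)_{v\le j}$ is at least that of the independent variables $Y_1,\dots,Y_j$. The chain rule therefore gives
$$\sum_{v\le j}I(Y_v;\mathcal F_v)\le jp\ln2\qquad\text{for every }j.$$

If $g_v>\frac12$, then $\Pr[v\in Y\mid\mathcal F_v]>\frac12$. The relative entropy of this conditional law with respect to the law of $Y_v$ is then at least $\frac12\ln\frac1{4p}$. Hence
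$$I(Y_v;\mathcal F_v)\ge\tfrac12\ln\tfrac1{4p}\cdot\Pr[g_v>\tfrac12].$$
As $\mu(v)$ is nonincreasing, summation by parts yields
$$\sum_v\mu(v)\Pr[g_v>\tfrac12]\le\frac{2\kappa\ln2}{\ln(t/4\kappa)}=o(1).$$
By (3), the terms $g_v/L$ contribute at most $2C/L=\frac18$. □

Next we reweight the probability space so that a given row tends to avoid $D$. For $u\in R$, let $a_{R,u}$ be the indicator of $\sum_{w\in R,\,w\le u}Z_w<1$. It is determined by $\mathcal F_u$. Put
$$\xi_{R,u}=\begin{cases}(1-D_u)/(1-g_u)&\text{if }a_{R,u}=1,\\1&\text{otherwise,}\end{cases}\qquad W_R=\prod_{u\in R}\xi_{R,u}.$$

Each factor has conditional mean 1 given $\mathcal F_u$, so $\mathbb EW_R=1$. If $a_{R,u}=1$ then $g_u\le\frac12$, and moreover $\sum_ua_{R,u}g_u\le L$. Since $1/(1-g)\le4^g$ on $[0,\frac12]$, every partial product is at most $4^L$. If $W_R>0$ and $\sum_{v\in R}Z_v<1$, then $R$ misses $D$. Consequently
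$$1\le4^L\Pr[R\cap D=\emptyset]+\sum_{v\in R}\mathbb E[W_RZ_v].\tag{4}$$

The next claim says that the reweighting barely increases the $Z_v$. It is an entropy argument of the kind used in correlation rounding [22].

**CLAIM 6.3.** $\displaystyle\sum_R\mu_R\sum_{v\in R}\mathbb E[W_RZ_v]\le\tfrac14+o(1)$.

PROOF. For $u\le v$ let $m_{uv}=\mathbb E[Z_v\mid\mathcal F_u]$. For $u<v$ let $X_{uv}$ be the positive part of $m_{uv}-\mathbb E[Z_v\mid\mathcal F_u,D_u=1]$. Terms below in which $g_u=0$ or $m_{uv}=0$ are read as zero.

The factors $\xi_{R,u}$ with $u\ge v$ do not affect $\mathbb E[W_RZ_v]$. Introduce the others one at a time. When $a_{R,u}=1$ we have $\xi_{R,u}-1=(g_u-D_u)/(1-g_u)$, and $\mathbb E[(g_u-D_u)Z_v\mid\mathcal F_u]\le g_uX_{uv}$. Thus
$$\mathbb E[W_RZ_v]\le z_v+2\cdot4^L\sum_{u\in R,\,u<v}\mathbb E[a_{R,u}\,g_uX_{uv}].\tag{5}$$

We need two estimates. First,
$$\sum_{u\in R,\,u<v}\mathbb E[a_{R,u}\,g_um_{uv}]=\mathbb E\Big[Z_v\sum_{u\in R,\,u<v}a_{R,u}\,g_u\Big]\le Lz_v.\tag{6}$$

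Second, the convex function $\psi(x)=x\ln x$ lies above its tangent at $x_0$, and by at least $(x_0-x)^2/(2x_0)$ when $x\le x_0$. As $u$ increases, $m_{uv}$ is a martingale that runs from $z_v$ to $Z_v\le1$. Considering the outcome $D_u=1$ in each step gives
$$\sum_{u<v}\mathbb E\Big[\frac{g_uX_{uv}^2}{2m_{uv}}\Big]\le\mathbb E\psi(Z_v)-\psi(z_v)\le z_v\ln\frac1{z_v}.\tag{7}$$

Now use $X\le\eta m+X^2/(4\eta m)$ with $\eta=t^{-1/2}$. By (6), (7), and $\mu(u,v)\le\mu(v)/t$,
$$\sum_R\mu_R\sum_{\substack{u,v\in R\\u<v}}\mathbb E[a_{R,u}\,g_uX_{uv}]\le\eta L\sum_v\mu(v)z_v+\frac1{2\eta}\sum_v\frac{\mu(v)}t\,z_v\ln\frac1{z_v}.$$
The weights $\mu(v)/t$ sum to 1, and by Claim 6.2 the weighted mean of the $z_v$ is at most $1/(4t)$. By concavity the last sum is at most $\ln(4t)/(4t)$. So the right-hand side is $o(1)$, and the claim follows from (5) and Claim 6.2. □

Average (4) over $\mu$. For large $t$, Claim 6.3 shows that a random row misses $D$ with probability at least $4^{-L}/2>e^{-\kappa/8}$. This contradiction completes the proof of Theorem 1.3. □

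## 7. Representable Matroids and Their Set Systems

We use the following consequence of the growth rate theorem of Geelen, Kung, and Whittle [14]. Let $\mathcal M$ be a minor-closed class of matroids representable over a fixed finite field of characteristic $p$.

- Simple members of rank $r$ have $O(r)$ elements, unless $\mathcal M$ contains all graphic matroids.
- They have $O(r^2)$ elements, unless $\mathcal M$ contains all $GF(p)$-representable matroids.

PROOF OF THE LAST STATEMENT OF THEOREM 1.1. Take a spanning star as the basis of the graphic matroid of $K_{h+1}$. The fundamental matrix is the transpose of $N_h$. So a class containing all cographic matroids has every $N_h$ as a fundamental matrix.

Conversely, if $N_h$ is a fundamental matrix of $M$, then the dual of $M$ is simple, has rank $h$, and has $\binom{h+1}2$ elements. If this happens for all $h$, then the class of duals contains all graphic matroids. □

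**COROLLARY 7.1.** *A minor-closed class of matroids representable over a fixed finite field of characteristic $p$ satisfies* (b) *of Theorem 1.2 if and only if it omits some $GF(p)$-representable matroid.*

PROOF. Every 0/1 matrix $A$ is a fundamental matrix of the matroid represented by $[I\mid A^{\mathsf T}]$ over $GF(p)$. Conversely, consider the matrix whose rows are all subsets of size at least two of $r$ columns. A matroid with this fundamental matrix is simple and has $2^r-1$ elements. A class with quadratic growth therefore omits the matrix for large $r$. □

The *support* of an integer matrix is obtained by replacing its nonzero entries by ones.

**COROLLARY 7.2.** *For each $\beta$ there is a constant $C_\beta$ with the following property. On supports of integer matrices whose square subdeterminants are all at most $\beta$ in absolute value, weighted set cover has integrality gap at most $C_\beta$ and a randomized polynomial-time $C_\beta$-approximation.*

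PROOF. Consider the matroids represented by integer matrices of full row rank whose maximal minors are at most $\beta$ in absolute value. They form a minor-closed class [15], and its simple members of rank $r$ have $O(\beta^2r^2)$ elements [19]. As in Corollary 7.1, this class omits a fundamental matrix. For a matrix $A$ as in the statement, with $\beta\ge1$, the class contains the matroid of $[I\mid A^{\mathsf T}]$, whose fundamental matrix is the support of $A$. Apply Theorem 1.2. □

The case $\beta=1$ consists of the set systems that can be signed to be totally unimodular. It includes the tree-representable systems of [12] and their transposes, and hence vertex cover, edge cover, multicut in trees, and tree augmentation.

## 8. Discussion and Open Problems

Matroid duality gives one explanation of the resemblance, noted in [12], between multicut in trees and covering a cross-free family of cuts. The two problems have transposed matrices. Transposition preserves the property of omitting some matrix, so both have a bounded covering gap. It does not preserve the property of omitting some $N_h$, and only the first has a bounded gap to integral packing.

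Our constants for multicut are very large, and we do not recover the factor 2 for trees. What is the best constant for regular matroids? Vertex cover shows that it is at least 2.

When $N_h$ is omitted, Theorem 5.1 determines the worst gap between fractional and integral flow up to a factor $O(\sqrt{\log h})$. Is the gap between multicut and integral flow also polynomial in $h$? It would also be interesting to have a deterministic primal–dual proof of Theorem 1.1.
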